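\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Real-time recurrent learning without uniform contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for real-time recurrent learning (RTRL) assume that the network contracts over every time window of some fixed length. Trained networks typically violate this assumption and are stable only on average. We determine what stability on average is enough for. The answer depends on a moment index $\alpha$, the supremum of the orders at which the network contracts in mean. For $\alpha>1$, we prove that RTRL finds stationary points, even when its gradients have infinite variance. For $1<\alpha\le2$, the step size exponent $1/\alpha$ and the rate exponent $1-1/\alpha$ are both sharp. For every $\alpha<1$, we give a two-unit network, with Lyapunov exponent $-\infty$ and correctly specified data, on which no deterministic step size schedule converges to the true parameter. Finally, we show that pausing briefly after each spike in sensitivity restores local convergence in correctly specified models for every $\alpha>0$. When the sensitivities have power-law tails of index $\alpha<2$, the resulting error is of order $t^{-1/\alpha+\epsilon}$. This is faster than the usual parametric rate, and no estimator has a better exponent.
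\end{abstract}

\section{Introduction}

Real-time recurrent learning (RTRL) trains a recurrent model on a single stream of data by carrying forward the derivative of the hidden state with respect to the parameters \cite{wz}. It stores no history and truncates no gradients, which has made it a common basis for streaming methods \cite{uoro,farr,elsayed}. The carried derivative, called the \emph{sensitivity}, is multiplied by a new Jacobian at each step, so any analysis needs some form of stability.

Two forms appear in the literature. \emph{Uniform stability} asks that every product of $n$ consecutive Jacobians be a strict contraction, for some fixed $n$. Mass\'e and Ollivier \cite{mo} prove local convergence of RTRL when this holds along the optimal trajectory. Lam, Sirignano and Spiliopoulos \cite{lss} prove convergence to stationary points for a class of contractive networks, and recent work continues to assume contraction at each step \cite{farr}. However, Miller and Hardt \cite{mh} found that networks trained without constraints are not uniformly stable, although they are stable in a weaker, data-dependent sense.

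\emph{Stability on average} asks only that the network forget its initial state on typical inputs \cite{mj} and have a negative Lyapunov exponent. The sign of this exponent is a standard diagnostic for exploding gradients \cite{mmd,engelken}. Yet a negative exponent permits arbitrarily long expanding stretches, and these give the sensitivity a power-law tail by the mechanism of Kesten \cite{kesten,goldie}. The existing theory therefore leaves a basic question open: \emph{does RTRL converge for networks that are stable only on average, and if not, what must be added?}

\paragraph{Main Contributions.}
In \S\ref{sec:model} we attach a moment index $\alpha$ to a network and its data. Stability on average implies $\alpha>0$, and uniform stability gives $\alpha=\infty$. In \S\ref{sec:example} we show that stability on average is not enough: RTRL can fail under every step size schedule when $\alpha<1$, and under square-summable schedules when $\alpha<2$. In \S\ref{sec:general} we prove the matching positive result for general smooth networks and losses with $\alpha>1$. In \S\ref{sec:pause} we add a rule for skipping updates that gives local convergence for every $\alpha>0$ in correctly specified models, and we identify the optimal estimation exponent. Table~\ref{tab} summarizes the regimes.

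\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|}
\hline
\textbf{Index} & \textbf{RTRL with step sizes $t^{-b}$} & \textbf{Error with pauses}\\
\hline
$\alpha\ge2$ & converges for $1/2<b\le1$ & $t^{-1/2+\epsilon}$\\
$1<\alpha<2$ & converges for $1/\alpha<b\le 1$; can fail for $b\le1/\alpha$ & $t^{-1/\alpha+\epsilon}$\\
$0<\alpha<1$ & can fail for every $b$, and for every other schedule & $t^{-1/\alpha+\epsilon}$\\
\hline
\end{tabular}
\caption{\label{tab}The three regimes. The last column concerns correctly specified models, and its two faster rates require the tail condition \eqref{eq:tail}.}
\end{table}

\paragraph{Related Work.}
The closest results are \cite{mo,lss}, where uniform stability keeps the sensitivity bounded. Aicher, Foti and Fox \cite{aicher} analyze truncated backpropagation when gradients decay in expectation, assuming separately that the objective is smooth and the gradient variance is bounded. Neither property need hold when $\alpha<2$. Flynn \cite{flynn} justifies forward sensitivities at a fixed parameter under stochastic contraction conditions. Rough losses and erratic gradients in unrolled systems are documented in \cite{pascanu,metz}.

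Our tools have several precedents. The index is based on geometric moment contraction \cite{ws,df}. The use of a Poisson equation is standard in stochastic approximation \cite{bmp,amp}. For SGD with unbiased gradients, the pairing of $q$ noise moments with a $(q-1)$-H\"older gradient is studied in \cite{fhl}; here the gradients are biased, and both properties must be derived from the dynamics. Faster than $\sqrt t$ estimation is classical for infinite-variance autoregressions \cite{hk}, including by tail trimming \cite{hill}. In our setting the states are bounded, and the purpose of trimming is to control nonlinearity.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_q=(\E\|X\|^q)^{1/q}$. The constants $C,c>0$ and $\rho\in(0,1)$ may change between appearances. They depend on the model and on fixed tuning constants, but not on time. The history up to time $t$ is $\F_t$. Proofs are in Appendix~\ref{app}.

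\section{Recurrent learning as a random recurrence}\label{sec:model}

The data are a Markov chain $(Z_t)$ on a standard Borel space, which may include hidden variables. We write $\E_z$ for expectation given $Z_0=z$. The network has state $s\in\cS\subset\R^d$, parameter $\theta\in\R^p$, and transition map $F(s,\theta,z)\in\cS$. At time $t$ it incurs the loss $\ell(S_t,Z_{t+1})$. We assume the following throughout.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The chain has a stationary law $\pi$, and the law of $Z_n$ given $Z_0=z$ is within $C\rho^n$ of $\pi$ in total variation, for all $z$.
\item The set $\cS$ is compact and convex with non-empty interior. The map $F$ is $C^2$ in $(s,\theta)$, with uniformly bounded first and second derivatives.
\item The function $\bar\ell(s,z)=\E_z\ell(s,Z_1)$ and its first two derivatives in $s$ are bounded. Also $\nabla\bar\ell(s,z)=\E_z\nabla\ell(s,Z_1)$ and $\E_z\|\nabla\ell(s,Z_1)\|^2\le C$.
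\end{enumerate}
A trainable readout can be treated as part of the state. Starting from $J_0=0$, RTRL computes
\begin{align}
S_{t+1}&=F(S_t,\theta_t,Z_{t+1}), & J_{t+1}&=A_tJ_t+B_t,\label{eq:sens}\\
g_t&=J_t^\top\nabla\ell(S_t,Z_{t+1}), & \theta_{t+1}&=\theta_t-\gamma_tg_t,\label{eq:rtrl}
\end{align}
where $A_t=\partial_sF$ and $B_t=\partial_\theta F$ are evaluated at $(S_t,\theta_t,Z_{t+1})$. The step sizes $\gamma_t>0$ are deterministic. We write $\Pi_{t,j}=A_{t-1}\cdots A_j$, with $\Pi_{j,j}=I$.

Let $\Phi_n^\theta(s)$ be the state reached from $s$ in $n$ steps with the parameter frozen at $\theta$. The objective is the long-run loss
\[
L(\theta)=\lim_{n\to\infty}\E_z\bar\ell(\Phi_n^\theta(s),Z_n).
\]
For $\Theta\subset\R^p$, the \emph{moment index} $\alpha(\Theta)$ is the supremum of the $q>0$ for which there are $n\ge1$ and $\rho<1$ with
\begin{equation}\label{eq:gmc}
\E_z\|\Phi^\theta_n(s)-\Phi^\theta_n(s')\|^q\le\rho\|s-s'\|^q\qquad\text{for all }s,s',z\text{ and all }\theta\in\Theta.
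\end{equation}
It is zero if there is no such $q$. By Jensen's inequality, \eqref{eq:gmc} holds for every $q<\alpha(\Theta)$. Positivity of the index follows from the usual notion of stability on average.

\begin{lemma}\label{lem:esp}
Fix $\theta$. Suppose that, for stationary data, $\diam\Phi^\theta_n(\cS)\to0$ in probability and the top Lyapunov exponent along the stationary trajectory is negative. Then $\alpha(\{\theta\})>0$.
\end{lemma}

Small indices occur in very ordinary networks.

\begin{example}[One tanh unit]
Let $\cS=[-1,1]$ and $F(s,\theta,z)=\tanh(ws+z)$, where $w=\frac32\sin\theta$ and the inputs are independent and uniform on $\{0,5\}$. The Lipschitz constant is at most $1.5$ when $z=0$ and at most $0.006$ when $z=5$, so \eqref{eq:gmc} holds with $n=1$ and $q=1.7$. At $w=1.5$, a run of $n$ zeros has probability $2^{-n}$ and gives derivative $1.5^n$ at $s=0$. Hence $1.7\le\alpha(\R)\le\log2/\log1.5<1.71$, and the network is not uniformly stable at any horizon.
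\end{example}

\section{A solvable case with two hidden units}\label{sec:example}

Fix $\alpha>0$ and let $\cS$ be the closed unit disc in $\mathbb C\cong\R^2$. The data $Z_t=(a_t,\xi_t)$ are independent over time. The gate $a_t$ equals $2$ with probability $2^{-\alpha}$ and $0$ otherwise, and $\xi_t\sim\mathcal N(0,I_2)$ is independent of $a_t$. With $s^0=1$, set
\begin{equation}\label{eq:ex}
F(s,\theta,z)=e^{i\theta}s^{a},\qquad \ell(s,z)=\tfrac12|s-1-\xi|^2 .
\end{equation}
The targets $1+\xi$ are noisy states of the same network at $\theta=0$, so the model is correctly specified. Each zero gate erases the past, so the Lyapunov exponent is $-\infty$.

The Lipschitz constant of one step is $a$, and $\E a^q=2^{q-\alpha}$. Thus \eqref{eq:gmc} holds with $n=1$ for $q<\alpha$. It fails for $q\ge\alpha$, since the derivative of $\Phi_n^\theta$ on the unit circle has norm $a_1\cdots a_n$. The index is therefore $\alpha$. Conditioning on the last zero gate gives
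\[
L(\theta)=1+(1-2^{-\alpha})\sum_{k\ge0}2^{-\alpha k}\bigl(1-\cos((2^{k+1}-1)\theta)\bigr).
\]
The only global minimizer modulo $2\pi$ is zero. For $\alpha\le1$, this lacunary series is nowhere differentiable \cite[Chapter V]{katz}.

\begin{theorem}\label{thm:neg}
Run RTRL on \eqref{eq:ex} from $S_0=1$ and any $\theta_0$.
\begin{enumerate}[leftmargin=*]
\item If $\sum_t\gamma_t^\alpha=\infty$, then the iterates are almost surely dense modulo $2\pi$.
\item If $\alpha<1$, then $\PP(\theta_t\to y)=0$ for every $y\in\R$ and every step size schedule.
\item If $1<\alpha\le2$ and $L'(\theta_0)\ne0$, then there is $c>0$ such that, for every $T\ge1$ and every constant step size $\gamma\le1$,
\[
\frac1T\sum_{t<T}\E L'(\theta_t)^2\ge c\,T^{-(1-1/\alpha)}.
\]
\end{enumerate}
\end{theorem}

The second statement holds even when the iteration starts at the true parameter. It includes summable schedules, which cannot be dismissed in advance: the fastest schedules in \S\ref{sec:pause} are summable.

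\section{Convergence for general networks and losses}\label{sec:general}

We now show that these are the only obstructions when $1<\alpha\le2$. We allow two common modifications of RTRL:
\begin{equation}\label{eq:gen}
J_{t+1}=A_tJ_t+B_t+W_t,\qquad \theta_{t+1}=\theta_t-\clip_r(\gamma_tg_t).
\end{equation}
Here $\clip_r$ is projection onto the ball of radius $r$. The error $W_t$ is generated with independent auxiliary randomness and satisfies
\[
\E[W_t\mid\F_t,Z_{t+1}]=0,\qquad \|W_t\|\le C(1+\|J_t\|)^{1/2}.
\]
Errors of this form arise in unbiased rank-one approximations of RTRL \cite{uoro,mo}. Plain RTRL is the case $W_t=0$, $r=\infty$.

\begin{theorem}\label{thm:pos}
Let $\alpha=\alpha(\R^p)>1$ and $1<q<\min(\alpha,2)$. Then $\nabla L$ exists, and it is bounded and $(q-1)$-H\"older. For every sufficiently small fixed $r>0$ and all non-increasing step sizes $\gamma_t\le1$, the iteration \eqref{eq:gen} has the following properties.
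\begin{enumerate}[leftmargin=*]
\item For all $T$, $\ \sum_{t<T}\gamma_t\E\|\nabla L(\theta_t)\|^2\le C\bigl(1+\sum_{t<T}\gamma_t^q\bigr)$. In particular, the constant step size $T^{-1/q}$ gives
\[
\frac1T\sum_{t<T}\E\|\nabla L(\theta_t)\|^2\le C\,T^{-(1-1/q)}.
\]
\item If $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^q<\infty$, then almost surely $L(\theta_t)$ converges and $\nabla L(\theta_t)\to0$.
\item With probability at least $1-C\sum_t\gamma_t^q$, no update is ever clipped.
\end{enumerate}
If \eqref{eq:gmc} holds for this $q$ with $n=1$, then one may take $r=\infty$.
\end{theorem}

Thus unclipped RTRL converges with probability tending to one as the step sizes are scaled down, and almost surely when $n=1$. Since the model \eqref{eq:ex} has $n=1$, Theorem~\ref{thm:neg} shows that the threshold $\alpha>1$ is sharp. For $\alpha\le2$, so are the step size exponent and the rate exponent.

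The proof rests on a match between two exponents. The sensitivity has only $q$ moments, and the gradient is only $(q-1)$-H\"older. An update has length about $\gamma\|J\|$, so the error from using a sensitivity computed at earlier parameters is about $\gamma\|J\|\cdot(\gamma\|J\|)^{q-1}$. Bounding its mean takes exactly the $q$ moments that are available.

\section{Learning below the threshold}\label{sec:pause}

For $\alpha\le1$ the loss may have no gradient, but one can still try to recover a true parameter. Suppose that a teacher with parameter $\theta^*$ and unknown initial state receives the same inputs as the learner, and produces
\[
S^*_{t+1}=F(S_t^*,\theta^*,Z_{t+1}),\qquad Y_{t+1}=HS_t^*+\xi_{t+1}.
\]
The matrix $H$ is known, and the $\xi_t$ are independent standard Gaussian vectors, independent of $(Z_t)$. For squared loss, the RTRL gradient is $g_t=G_t^\top(HS_t-Y_{t+1})$, where $G_t=HJ_t$.

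Let $\alpha=\alpha(\{\theta^*\})>0$, and let $G^*$ have the stationary law of $HJ_t$ at the frozen parameter $\theta^*$ (see Lemma~\ref{lem:forget}). We assume first-order identifiability:
\begin{equation}\label{eq:id}
\PP(G^*v\ne0)>0\qquad\text{for every }v\ne0.
\end{equation}
For the faster rate we also need a Kesten-type tail in every direction:
\begin{equation}\label{eq:tail}
\inf_{\|v\|=1}\PP(\|G^*v\|\ge x)\ge x^{-\alpha-o(1)}\qquad\text{as }x\to\infty.
\end{equation}

The algorithm starts its clock at a time $t_0$, with $J_{t_0}=0$ and $P_{t_0}=0$. Put $m_t=\lceil\log^2t\rceil$. Alongside \eqref{eq:sens}, it updates the $d\times d$ matrix
\[
P_{t+1}=A_tP_tA_t^\top+\Bigl(1+\frac{\tr P_t}{m_t}\Bigr)I,
\]
which measures the amplification of past perturbations. Set $M_t=(\tr P_t)^{1/2}$ and $N_t=\max(M_t,\|J_t\|)$. Given exponents $\kappa,b>0$, the parameter update is
\begin{equation}\label{eq:pause}
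\theta_{t+1}=\theta_t-t^{-b}\chi_tg_t,\qquad
\chi_t=\ind\{t-m_t\ge t_0\text{ and }N_k\le k^\kappa\text{ for all }t-m_t\le k\le t\}.
\end{equation}
In words, learning pauses for about $\log^2t$ steps after each spike, while the network keeps running. The extra cost is $O(d^3)$ per step, compared with $O(d^2p)$ for RTRL itself.

\begin{theorem}\label{thm:pause}
Assume $\alpha>0$ and \eqref{eq:id}, and let $\epsilon>0$.
\begin{enumerate}[leftmargin=*]
\item There are exponents $\kappa,b$ and $\eta\ge\frac12-\epsilon$, depending only on $\alpha$ and $\epsilon$, such that
\[
\PP\bigl(\|\theta_t-\theta^*\|\le t^{-\eta}\text{ for all }t\ge t_0\bigr)\to1\qquad\text{as }t_0\to\infty,
\]
uniformly over initial conditions with $\|\theta_{t_0}-\theta^*\|\le\frac12t_0^{-\eta}$.
\item If $\alpha<2$ and \eqref{eq:tail} holds, then the same is true with $\eta\ge1/\alpha-\epsilon$.
\item Let $q<\min(\alpha,2)$. For every $T$ there is a parameter $\theta'$ at distance $cT^{-1/q}$ from $\theta^*$ such that any estimator based on $T$ inputs and targets has error at least $\frac c2T^{-1/q}$, with probability at least $\frac14$, under one of $\theta^*$ and $\theta'$.
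\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:esp}, the first statement needs no stability beyond stability on average. In the model \eqref{eq:ex}, for every $\theta^*$, the stationary sensitivity has norm $2^{k+1}-1$ with probability proportional to $2^{-\alpha k}$, so \eqref{eq:tail} holds. At $\alpha=\frac12$, for instance, plain RTRL never converges to $\theta^*=0$, whereas \eqref{eq:pause} converges locally at rate $t^{-2+\epsilon}$.

\section{Discussion}

\paragraph{Lyapunov exponents as a diagnostic.}
The Lyapunov exponent describes moments of Jacobian products of order tending to zero. Our results place the boundary for RTRL at order one. A regularizer that controls only the exponent therefore cannot by itself guarantee convergence.

\paragraph{Why the pause has a duration.}
A burst of expansion can move the learner's state far from the teacher's. The learner's sensitivity may return to a moderate size before the two states meet again, so the current gradient norm does not certify that linearization is valid. Our proof instead uses a window long enough for the earlier discrepancy to be forgotten.

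\paragraph{Limitations.}
Theorem~\ref{thm:pos} requires an index above one uniformly over the parameters, which in practice means a bounded parametrization. It assumes Markov data, whereas \cite{mo} also covers deterministic data and more slowly decaying step sizes. Theorem~\ref{thm:pause} is local: the initial neighborhood depends on the desired confidence, and the tuning uses $\alpha$. Condition \eqref{eq:tail} fails for parameters with bounded sensitivity, such as readout weights. We do not determine whether a summable schedule can make plain RTRL converge at $\alpha=1$.

\section{Conclusion}
Stability on average does not guarantee convergence of RTRL. Contraction in a moment of order greater than one does, and this threshold is sharp. Below it, correctly specified models can still be learned locally by pausing after spikes, and heavy-tailed sensitivities can then make estimation faster.

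\appendix
\section{Proofs}\label{app}

Let $q<\alpha(\Theta)$. Iterating \eqref{eq:gmc} with the Markov property, and then letting $s'\to s$ along coordinate directions, gives for all $n$ and $\theta\in\Theta$
\begin{equation}\label{eq:decay}
\E_z\|\Phi^\theta_n(s)-\Phi^\theta_n(s')\|^q\le C\rho^n\|s-s'\|^q,\qquad \E_z\|\partial_s\Phi^\theta_n(s)\|^q\le C\rho^n.
\end{equation}
The second bound extends to boundary points by continuity. The auxiliary Lemmas~\ref{lem:robust}--\ref{lem:forget} are stated and proved at the end.

\begin{proof}[Proof of Lemma~\ref{lem:esp}]
The images of $\cS$ started further and further in the past are nested and shrink to a point, which defines the stationary trajectory. Let $\Pi^*$ denote its Jacobian products. By the definition of the exponent and monotone convergence, there are $n$ and $\epsilon\in(0,1)$ with $\E\log(\|\Pi^*_{n,0}\|+\epsilon)<0$. The chain rule and (A2) give
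\[
\Lip\Phi^\theta_{kn}\le\prod_{j<k}\Bigl(\|\Pi^*_{(j+1)n,jn}\|+\epsilon+C\diam\Phi^\theta_{jn}(\cS)\Bigr).
\]
Set $\Lambda_k=\log\max(\Lip\Phi^\theta_{kn},\epsilon^k)$. Then $|\Lambda_k|\le Ck$, and bounded convergence gives $\E\Lambda_k\le-ck$ for large $k$.

Now start from $Z_0=z$. The variable $\log\Lip\Phi^\theta_{m+kn}$ is at most $X=Cm+\Lambda'_k$, where $\Lambda_k'$ is $\Lambda_k$ computed from the data after time $m$. By (A1), $\E_zX\le Cm-ck+C\rho^mk$. Choose $m$ and then $k$ to make this at most $-1$. As $X$ is bounded, $\E_ze^{qX}\le1-q+Cq^2<1$ for small $q$, uniformly in $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
The state stays on the unit circle. Substituting in \eqref{eq:sens} and \eqref{eq:rtrl} gives $J_t=iS_tK_t$ and
\begin{equation}\label{eq:scalar}
K_{t+1}=a_{t+1}K_t+1,\qquad \theta_{t+1}=\theta_t-\gamma_tK_t(\operatorname{Im}S_t+\varepsilon_{t+1}),
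\end{equation}
with $K_0=0$. By rotational invariance, the $\varepsilon_{t+1}=-\langle iS_t,\xi_{t+1}\rangle$ are independent standard normals, independent of all gates.

Call $t$ a \emph{reset} if $K_t=1$, which means $t=1$, or $t>1$ and $a_t=0$. A \emph{run} lasts from one reset until just before the next. Condition on the history at a reset $t$. Then $K_{t+j}=2^{R_j+1}-1$, where $R_j\le j$ and $\PP(R_j\ge k)=2^{-\alpha k}$ for $0\le k\le j$. Put
\[
X_j=\gamma_{t+j}K_{t+j},\qquad n(x)=\sum_{j\ge0}\PP(X_j>x).
\]
Let $N$ count the runs that contain an index with $X_j>x$. The remaining length of a run after its first such index is geometric, so $\E N\ge(1-2^{-\alpha})n(x)$. The event that a run starts at $u$ and is counted is either empty or has the form $\{u\text{ is a reset},\ a_{u+1}=\dots=a_{u+k}=2\}$, with $k$ deterministic. Two such events are either disjoint or independent. Hence every partial sum of their indicators has variance at most its mean. The second moment method gives
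\begin{equation}\label{eq:runs}
\PP\bigl(\sup\nolimits_jX_j>x\bigr)\ge c\min(1,n(x)),\qquad\text{and}\qquad N=\infty\text{ a.s. if }n(x)=\infty,
\end{equation}
where $c$ depends only on $\alpha$.

\emph{Statement 1.} If $\gamma_u>2^{1-u}$, then $\PP(\gamma_uK_u>1)\ge c\min(1,\gamma_u^\alpha)$. The other step sizes have summable $\alpha$th powers. So $n(1)=\infty$ at the reset $t=1$, and $\gamma_uK_u>1$ infinitely often. At each such time, $\theta_{u+1}$ is conditionally Gaussian with variance at least one. Its density modulo $2\pi$ is then bounded below by an absolute constant. By the conditional Borel--Cantelli lemma, every rational arc is visited infinitely often.

\emph{Statement 2.} By statement 1 we may assume $\sum\gamma_t^\alpha<\infty$. Condition again at a reset $t$. Then $n(x)\le Cx^{-\alpha}\sum_u\gamma_u^\alpha$, while $n(x)\to\infty$ as $x\downarrow0$. Choose $x$ with $n(x)\le1<n(x/2)$. All constants in the rest of this argument depend only on $\alpha$.

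Let $k_j\ge0$ be the least integer with $\gamma_{t+j}(2^{k_j+1}-1)>x$. If $X_j>2^{-k}x$, then $R_j\ge k_j-k$. Also $2^{-\alpha k_j}\le\PP(X_j>x)+2^{-\alpha j}$. Summing over $j$ gives $n(2^{-k}x)\le C2^{\alpha k}$. Since $\alpha<1$,
\[
\E\sum_jX_j\ind\{X_j\le x\}\le\sum_{k\ge0}2^{-k}x\,n(2^{-k-1}x)\le Cx.
\]
By \eqref{eq:runs} and Markov's inequality, the following hold together with probability at least $c$: some $X_j$ exceeds $x/2$; at most $C$ terms exceed $x$; and the other terms sum to at most $Cx$. On this event, a largest term $X_{j^*}$ exists and $\sum_jX_j\le C_1X_{j^*}$.

Condition on gates for which this occurs. With probability at least $\frac12$,
\[
\sum_{j\ne j^*}X_j(1+|\varepsilon_{t+j+1}|)\le4C_1X_{j^*}.
\]
Independently, with probability at least $c$, the variable $\varepsilon_{t+j^*+1}$ has absolute value above $4C_1+2$ and has the sign of $y-\theta_t$ (either sign will do if $\theta_t=y$). By \eqref{eq:scalar}, this one increment then outweighs all the others and points away from $y$, so the limit is not $y$.

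Thus $\PP(\theta_u\to y\mid\F_t)\le1-c$ at every reset. There are infinitely many resets, so L\'evy's zero--one law gives $\PP(\theta_u\to y)=0$.

\emph{Statement 3.} Choose $w\in(0,1)$ so that $|L'|\ge c$ on the arc $\mathcal I$ of half-width $2w$ about $\theta_0$. Let $\mathcal I_0$ be the concentric arc of half-width $w$. As $\alpha>1$, we have $\E X_j\le C\gamma$ after any reset. For $l=\lfloor c/\gamma\rfloor$ with $c$ small, Markov's inequality shows that
\begin{equation}\label{eq:calm}
\sum_{j<l}X_j(1+|\varepsilon_{t+j+1}|)<w
\end{equation}
with conditional probability at least $\frac12$. At $t=1$, where $\theta_1=\theta_0$, this bounds the average in the theorem below by $c\min(1,1/(\gamma T))$.

For $u\ge2+\log_2(1/\gamma)$, the event $\{\gamma K_u>1,\ a_{u+1}=0,\ \theta_{u+1}\in\mathcal I_0\}$ has probability at least $c\gamma^\alpha$. Intersect it with \eqref{eq:calm} at the reset $u+1$. For fixed $t\ge C/\gamma$, the resulting events for $t-l-1\le u<t$ are disjoint, and each implies $\theta_t\in\mathcal I$. Therefore $\PP(\theta_t\in\mathcal I)\ge c\gamma^{\alpha-1}$. If $T\ge2C/\gamma$, the average is at least $c(1/(\gamma T)+\gamma^{\alpha-1})\ge cT^{-(1-1/\alpha)}$. Otherwise it is at least a constant.
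\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The regularity of $L$ is part of Lemma~\ref{lem:poisson}. Lemma~\ref{lem:robust} applies for small $r$, and for every $r$ when $n=1$. Since $J_t=\sum_{j<t}\Pi_{t,j+1}(B_j+W_j)$, it yields
\[
\|J_t\|_q\le C\sum_{j<t}\rho^{t-j}(1+\|J_j\|_q)^{1/2}.
\]
So $b_t=1+\|J_t\|$ is bounded in $L^q$. Moreover $b_{t+1}\le Cb_t$ and $\E[\|g_t\|^q\mid\F_t]\le Cb_t^q$. Markov's inequality and a union bound prove statement 3.

With $V$ from Lemma~\ref{lem:poisson}, define $U(\theta;s,J,z)=J^\top\nabla_sV(s,\theta,z)+\nabla_\theta V(s,\theta,z)$, and set
\[
U_t=U(\theta_t;S_t,J_t,Z_t),\qquad U_t'=U(\theta_t;S_{t+1},J_{t+1},Z_{t+1}).
\]
Differentiate \eqref{eq:poisson} in $(s,\theta)$ along the columns of $(J_t^\top,I)^\top$. Since $U$ is affine in $J$ and $W_t$ is conditionally centered,
\[
\E[g_t+U_t'\mid\F_t]=\nabla L(\theta_t)+U_t.
\]
Let $\psi_t=g_t+U'_t-\nabla L(\theta_t)-U_t$. This is a martingale difference with $\E\|\psi_t\|^q\le C$, because $\|U_t\|+\|U'_t\|\le Cb_t$. The corrected iterate $\tilde\theta_t=\theta_t-\gamma_tU_t$ satisfies
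\begin{equation}\label{eq:corrected}
\tilde\theta_{t+1}=\tilde\theta_t-\gamma_t\nabla L(\theta_t)-\gamma_t\psi_t+e_t,
\end{equation}
where
\[
e_t=\gamma_t(U_t'-U_{t+1})+(\gamma_t-\gamma_{t+1})U_{t+1}+\bigl(\gamma_tg_t-\clip_r(\gamma_tg_t)\bigr).
\]
Lemma~\ref{lem:poisson} gives $\|U'_t-U_{t+1}\|\le Cb_t(\gamma_t\|g_t\|)^{q-1}$. Also $\|v-\clip_rv\|\le r^{1-q}\|v\|^q$ for every $v$. Consequently
\[
\E\|e_t\|\le C(\gamma_t^q+\gamma_t-\gamma_{t+1}).
\]

We now expand $L(\tilde\theta_{t+1})$, using that $L$ is Lipschitz to remove $e_t$ and that $\nabla L$ is H\"older for the other terms. Since $\|\nabla L(\tilde\theta_t)-\nabla L(\theta_t)\|\le C(\gamma_tb_t)^{q-1}$,
\begin{equation}\label{eq:descent}
L(\tilde\theta_{t+1})=L(\tilde\theta_t)-\gamma_t\|\nabla L(\theta_t)\|^2-\gamma_t\langle\nabla L(\tilde\theta_t),\psi_t\rangle+e'_t,
\end{equation}
with $\E|e'_t|\le C(\gamma_t^q+\gamma_t-\gamma_{t+1})$. Taking expectations and summing proves statement 1, as $L$ is bounded.

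Under the hypotheses of statement 2, the series $\sum\gamma_t\|\nabla L(\theta_t)\|^2$, $\sum\|e_t\|$, $\sum|e_t'|$ and $\sum\|\gamma_tU_t\|^q$ are almost surely finite. The martingales in \eqref{eq:corrected} and \eqref{eq:descent} converge almost surely. Indeed, they are bounded in $L^q$ by the inequality $\E|\sum_j d_j|^q\le2\sum_j\E|d_j|^q$, valid for real martingale differences and $1\le q\le2$ \cite{vbe}. Hence $L(\theta_t)$ converges and $\liminf\|\nabla L(\theta_t)\|=0$.

Suppose that $\limsup\|\nabla L(\theta_t)\|>2\epsilon>0$. There are then arbitrarily late intervals $[u,v)$ on which the gradient norm is at least $\epsilon$, starting above $2\epsilon$ at $u$ and falling below $\epsilon$ at $v$. By \eqref{eq:corrected},
\[
\|\theta_v-\theta_u\|\le\epsilon^{-1}\sum_{t\ge u}\gamma_t\|\nabla L(\theta_t)\|^2+o(1)\to0.
\]
This contradicts the uniform continuity of $\nabla L$.
\end{proof}

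\begin{proof}[Proof of Theorem~\ref{thm:pause}]
We prove statements 1 and 2 together. The symbols $\lesssim$ and $\tilde O$ hide constants and fixed powers of $\log t$, and $t_0$ is large throughout.

\emph{Step 1: exponents.} We choose $0<q<\min(\alpha,2)$ and $\kappa,\omega>0$ such that $\zeta:=1-\kappa q\ge20\omega$ and, for large $t$,
\begin{equation}\label{eq:excite}
\inf_{\|v\|=1}\PP(\|G^*v\|\ge x_t)\ge\beta_t,\qquad x_t=t^{\kappa-\omega},\quad\beta_t=t^{-q(\kappa-\omega/2)}.
\end{equation}
For statement 1, fix $q$, take $\kappa$ small, and put $\omega=3\kappa/2$. Then $x_t,\beta_t\to0$. By \eqref{eq:id}, the continuous function $v\mapsto\E\min(1,\|G^*v\|)$ has a positive minimum on the unit sphere, so \eqref{eq:excite} holds.

For statement 2, take $\omega$ small and $\kappa=(1-20\omega)/\alpha$. Choose $q<\alpha$ close enough to $\alpha$ that $q(\kappa-\omega/2)>\alpha(\kappa-\omega)$. Then \eqref{eq:tail} implies \eqref{eq:excite}.

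In both cases set
\[
b=1+\kappa(2-q)-3\omega,\qquad \eta=\kappa+\zeta/2-4\omega.
\]
In the first case $\eta\to\frac12$ as $\kappa\to0$. In the second, $\eta\ge\kappa\to1/\alpha$ as $\omega\to0$. At time $t$, abbreviate $\gamma=t^{-b}$, $\tau=t^\kappa$, $D=D_t=t^{-\eta}$ and $\lambda=\tau D$. Direct substitution gives
\begin{equation}\label{eq:exps}
\lambda\le t^{-6\omega},\quad \gamma\tau\le\lambda D,\quad \gamma\tau^{2-q}=t^{3\omega-1},\quad \frac{\gamma^2\tau^{2-q}}{D^2}=t^{-1-2\omega},\quad \gamma x_t^2\beta_t\ge t^{\omega-1}.
\end{equation}

\emph{Step 2: moments.} Let $\delta_t=\theta_t-\theta^*$, and let $\sigma$ be the first time at which $\|\delta_t\|>D_t$. For the analysis, run the network with parameter $\theta^*$ from time $\sigma$ onward. This does not change $\sigma$, and it makes Lemma~\ref{lem:robust} applicable with $\Theta=\{\theta^*\}$. In particular $\E\|J_t\|^q\le C$. Unrolling the recursion for $P_t$ gives
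\begin{equation}\label{eq:gram}
M_t^2=\sum_{j=t_0}^{t-1}\|\Pi_{t,j+1}\|_F^2\,(1+M_j^2/m_j).
\end{equation}
Subadditivity of $x^{q/2}$ yields $\E M_t^q\le C(1+m_{t_0}^{-q/2}\max_{j<t}\E M_j^q)$. Hence $\E N_t^q\le C$ for large $t_0$. Let $t_1$ be the first time with $t-m_t\ge t_0$. For $t\ge t_1$,
\begin{equation}\label{eq:gate}
\PP(\chi_t=0)\lesssim\tau^{-q},\qquad \E\chi_tN_t^2\le C\tau^{2-q}.
\end{equation}

\emph{Step 3: linearization over a window.} Fix $t\ge t_1$, and put $m=m_t$ and $u=t-m$. Let $(\tilde S_k,\tilde J_k)$, $k\ge u$, follow \eqref{eq:sens} with frozen parameter $\theta^*$, starting from $(S_u,0)$. Let $\hat J_k=J_k-\Pi_{k,u}J_u$. Define the event
\[
\Omega_t=\bigl\{\|J_t-\hat J_t\|\le\lambda D,\ \ \|\tilde S_t-S_t^*\|\le\lambda D,\ \ \|\xi_k\|\le\log t\text{ for }u<k\le t\bigr\}.
\]
The first two norms have $q$th moments at most $C\rho^m$, by Lemma~\ref{lem:robust} and \eqref{eq:decay}. So $\PP(\Omega_t^c)$ decays faster than any power of $t$. On $\Omega_t\cap\{t<\sigma\}$, each update in the window has length $\lesssim\gamma\tau$. Therefore
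\begin{equation}\label{eq:stale}
\|\delta_k\|\le2D,\qquad\|\delta_k-\delta_u\|\lesssim\lambda D\qquad(u\le k\le t).
\end{equation}

For $u\le k\le t$, Cauchy--Schwarz and \eqref{eq:gram} give $\sum_{j=u}^{k-1}\|\Pi_{k,j+1}\|(1+M_j)\le2mM_k$. Induction on $k$ then proves the following fact for vectors or matrices $w_k$:
\begin{equation}\label{eq:absorb}
\begin{gathered}
\text{if }w_u=0\text{ and }\|w_{j+1}-A_jw_j\|\le h(1+M_j)+\frac{\|w_j\|}{4m}\text{ for }u\le j<k,\\
\text{then }\|w_k\|\le4mhM_k.
\end{gathered}
\end{equation}
We apply this three times on $\Omega_t\cap\{t<\sigma,\chi_t=1\}$, where $M_k\le\tau$ throughout the window.
\begin{itemize}[leftmargin=*]
\item Let $e_k=S_k-\tilde S_k$. Taylor's theorem gives $e_{k+1}=A_ke_k+B_k\delta_k+O(\|e_k\|^2+D^2)$. Inductively, $\|e_k\|\lesssim DM_k\le\lambda$. Indeed, this bound at earlier times makes the term $O(\|e_j\|^2)$ at most $\|e_j\|/(4m)$, so \eqref{eq:absorb} applies with $h=CD$.
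\item For $w_k=e_k-\hat J_k\delta_u$, the forcing term is $B_k(\delta_k-\delta_u)+O(\|e_k\|^2+D^2)$. By \eqref{eq:stale} we may take $h\lesssim\lambda D$. Thus $\|e_t-\hat J_t\delta_u\|\lesssim\lambda DM_t$.
\item For $w_k=\tilde J_k-\hat J_k$, the forcing term has norm at most $C(\|e_k\|+D)(1+\|\hat J_k\|+\|w_k\|)$. Since $\|\hat J_k\|\lesssim M_k$, we may take $h\lesssim\lambda$. Thus $\|\tilde J_t-\hat J_t\|\lesssim\lambda\tau$.
\end{itemize}
Put $y_t=H(S_t-S_t^*)$. On the same event, both $y_t$ and $G_t\delta_t$ equal $G_t\delta_u+\tilde O(\lambda DN_t)$, because $N_t\ge1$. Using $\lambda\le t^{-6\omega}$, we conclude that
\begin{equation}\label{eq:lin}
\langle G_t\delta_t,y_t\rangle=\|G_t\delta_u\|^2+\tilde O(\lambda D^2N_t^2),\qquad \|G_t-H\tilde J_t\|\le x_t/4.
\end{equation}

\emph{Step 4: drift.} Let $Q_t=\|\delta_t\|^2/D_t^2$ and $v_t=\ind\{u<\sigma\}\|\delta_u\|^2/D_t^2\le4$. Choose $C_0$ with $D_t^2/D_{t+1}^2\le1+C_0/t$. For $t<\sigma$ we have $\delta_{t+1}=\delta_t-\gamma\chi_tG_t^\top(y_t-\xi_{t+1})$, and $y_t$ is bounded. Hence
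\begin{equation}\label{eq:Q}
Q_{t+1}-Q_t\le\frac{C_0}tQ_t-\frac{2\gamma\chi_t\langle G_t\delta_t,y_t\rangle}{D_{t+1}^2}+X_t'+\frac{C\gamma^2\chi_tN_t^2(1+\|\xi_{t+1}\|^2)}{D^2},
\end{equation}
where $X'_t=2\gamma\chi_t\ind\{t<\sigma\}\langle G_t\delta_t,\xi_{t+1}\rangle/D_{t+1}^2$ is a martingale difference.

Consider the event $E_t=\{\|H\tilde J_t\delta_u\|\ge x_t\|\delta_u\|/2\}$ and its conditional probability $\tilde\beta_t=\PP(E_t\mid\F_u)$. By Lemma~\ref{lem:forget} and \eqref{eq:excite}, $\tilde\beta_t\ge\beta_t/2$. On $E_t\cap\Omega_t\cap\{t<\sigma,\chi_t=1\}$, \eqref{eq:lin} and \eqref{eq:exps} give
\[
\frac{2\gamma\|G_t\delta_u\|^2}{D_{t+1}^2}\ge\frac{\gamma x_t^2v_t}8\ge\frac{C_0v_t}{t\tilde\beta_t}.
\]
Also $Q_t\le v_t+\tilde O(\lambda)$ on $\Omega_t\cap\{t<\sigma\}$, by \eqref{eq:stale}. Substituting in \eqref{eq:Q}, we obtain for $t_1\le t<\sigma$
\begin{equation}\label{eq:Q2}
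Q_{t+1}-Q_t\le X_t+X_t'+\mathcal E_t,\qquad X_t=\frac{C_0v_t}t\Bigl(1-\frac{\ind_{E_t}}{\tilde\beta_t}\Bigr),
\end{equation}
where
\[
0\le\mathcal E_t\lesssim\frac{1-\chi_t}{t\beta_t}+\frac\lambda t+\gamma\lambda\chi_tN_t^2+\frac{\gamma^2\chi_tN_t^2(1+\|\xi_{t+1}\|^2)}{D^2}+t^C\ind_{\Omega_t^c}.
\]
The last term suffices off $\Omega_t$ because $\chi_tN_t\le\tau$. By \eqref{eq:exps} and \eqref{eq:gate},
\[
\E\mathcal E_t\lesssim t^{-1-q\omega/2},\qquad \E(X_t')^2\le Ct^{-1-2\omega},\qquad \E X_t^2\le\frac{C}{t^2\beta_t}\le Ct^{-1-\zeta}.
\]

\emph{Step 5: no exit.} As $t_0\to\infty$, the sum $\sum_t\mathcal E_t$ tends to zero in probability. By Doob's inequality, so does the supremum of the absolute partial sums of $X'_t$.

The variable $X_t$ is $\F_t$-measurable and centered given $\F_{t-m_t}$, so
\[
X_t=\sum_{0\le j<m_t}\bigl(\E[X_t\mid\F_{t-j}]-\E[X_t\mid\F_{t-j-1}]\bigr).
\]
For fixed $j$, the summands are martingale differences in $t$, and they occur only when $t>e^{\sqrt j}$. Doob's inequality gives
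\[
\Bigl\|\sup_T\Bigl|\sum_{t_1\le t<T}X_t\Bigr|\Bigr\|_2\le C\sum_{j\ge0}\max(t_0,e^{\sqrt j})^{-\zeta/2}\to0.
\]
No update occurs before $t_1$, so $\sigma>t_1$ and $Q_{t_1}\le\frac13$ for large $t_0$. If $\sigma<\infty$, then $Q_\sigma>1$. Summing \eqref{eq:Q2} shows that $\PP(\sigma<\infty)\to0$, which proves statements 1 and 2.

\emph{Statement 3.} Give the estimator the initial state as well, and let $S'_t$ be the trajectory under $\theta'$. Replace the transitions under $\theta^*$ by those under $\theta'$ one at a time, starting with the earliest. Each replacement changes one state by at most $C\|\theta'-\theta^*\|$, and the change then propagates under $\theta^*$. By \eqref{eq:decay}, $\E\|S'_t-S_t^*\|^q\le C\|\theta'-\theta^*\|^q$. Since $\cS$ is bounded and $q<2$, the Kullback--Leibler divergence between the two data laws is
\[
\frac12\sum_{t<T}\E\|H(S'_t-S_t^*)\|^2\le CT\|\theta'-\theta^*\|^q.
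\]
For $\|\theta'-\theta^*\|=cT^{-1/q}$ with $c$ small, Pinsker's inequality bounds their total variation distance by $\frac12$. An estimate cannot be within distance less than $\frac c2T^{-1/q}$ of both parameters, so the two error probabilities sum to at least $\frac12$.
\end{proof}

\begin{lemma}\label{lem:robust}
Let $\Theta$ be $\R^p$ or a single point, and let $0<q<\alpha(\Theta)$. There is $r_0>0$ such that every adapted parameter sequence with $\operatorname{dist}(\theta_t,\Theta)\le r_0$ and $\|\theta_{t+1}-\theta_t\|\le r_0$ satisfies
\[
\E[\|\Pi_{t,j}\|^q\mid\F_j]\le C\rho^{t-j}\qquad(j\le t).
\]
If $\Theta=\R^p$ and \eqref{eq:gmc} holds with $n=1$, the restriction on the increments is unnecessary.
\end{lemma}

\begin{proof}
By \eqref{eq:decay}, choose $n$ with $\E_z\|\partial_s\Phi_n^\theta(s)\|^q\le\frac14$ on $\Theta$. During the $n$ steps after time $j$, the parameters stay within $nr_0$ of an $\F_j$-measurable point $\theta\in\Theta$. By (A2), the matrices $\Pi_{j+n,j}$ and $\partial_s\Phi_n^\theta(S_j)$, computed from the same data, are bounded by a constant $C_n$ and differ by at most $C_nr_0$. For small $r_0$ this gives $\E[\|\Pi_{j+n,j}\|^q\mid\F_j]\le\frac12$. Iterating proves the bound.

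In the case $n=1$, we have $\E[\|A_tv\|^q\mid\F_t]\le\rho\|v\|^q$ for every $\F_t$-measurable $v$. Apply this to each column of $\Pi_{t,j}$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $1<q<\min(\alpha(\R^p),2)$. Then $L$ is well defined and bounded, and there is a function $V$ with
\begin{equation}\label{eq:poisson}
V(s,\theta,z)+L(\theta)=\bar\ell(s,z)+\E_zV(F(s,\theta,Z_1),\theta,Z_1).
\end{equation}
Both functions are $C^1$ in $(s,\theta)$. Their gradients are uniformly bounded and uniformly $(q-1)$-H\"older in $\theta$.
\end{lemma}

\begin{proof}
Choose $q<q_1<\min(\alpha(\R^p),2)$ and put $\nu=q_1-1$. Write $x=(s,\theta)$ and $h_n(x,z)=\E_z\bar\ell(\Phi_n^\theta(s),Z_n)$.

Fix $s^\circ\in\cS$ and let $k=\lfloor n/2\rfloor$. Replace the state $k$ steps before the end by $s^\circ$, and the law of the data at that time by $\pi$. By \eqref{eq:decay} and (A1), both $h_n$ and $h_{n+1}$ are within $C\rho^n$ of $\int h_k(s^\circ,\theta,\cdot)\,d\pi$. So $L$ exists, depends only on $\theta$, and satisfies $|h_n-L|\le C\rho^n$.

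Along the frozen trajectory, the chain rule gives
\[
\partial_sh_n=\E[\partial_s\bar\ell(S_n,Z_n)\Pi_{n,0}],\qquad
\partial_\theta h_n=\sum_{j=1}^n\E[\partial_s\bar\ell(S_n,Z_n)\Pi_{n,j}B_{j-1}].
\]
The expectation containing $\Pi_{n,j}$ has norm at most $C\rho^{n-j}$. We next bound its H\"older constant. Use primes for the trajectory from $x'=(s',\theta')$ with the same data, and let $d_k=\|S_k-S_k'\|+\|\theta-\theta'\|$. By \eqref{eq:decay}, the derivatives of $S_k$ in $x$ are bounded in $L^{q_1}$. Integrating them along the segment from $x$ to $x'$ gives $\|d_k\|_{q_1}\le C\|x-x'\|$. The conjugate exponent $q_1/\nu$ exceeds $q_1$, so
\[
\|\min(1,d_k)\|_{q_1/\nu}\le\|d_k\|_{q_1}^{\nu}\le C\|x-x'\|^\nu.
\]
Replace the factors in the expectation one at a time. Replacing $A_k$ costs at most
\[
C\,\E\bigl[\|\Pi_{n,k+1}\|\min(1,d_k)\|\Pi'_{k,j}\|\bigr]\le C\rho^{n-k}\rho^{k-j}\|x-x'\|^\nu,
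\]
by conditioning on $\F_{k+1}$ and then applying H\"older's inequality. The two end factors obey the same bound. The H\"older constant is thus at most $C(n-j+2)\rho^{n-j}$.

It follows that $\partial_sh_n$ has exponentially small supremum norm and $\nu$-H\"older constant, while $\partial_\theta h_n$ is $\nu$-H\"older uniformly in $n$. For a function $f$ on $\R^p$ whose gradient has $\nu$-H\"older constant $C$, Taylor's theorem gives
\[
\sup\|\nabla f\|\le2\sup|f|/l+Cl^\nu\qquad\text{for every }l>0.
\]
Apply this to $f=h_{n+1}-h_n$ with $l=\rho^{n/2}$. It shows that $L$ is differentiable, that $\nabla L$ is bounded and $\nu$-H\"older, and that $\sup\|\nabla_\theta h_n-\nabla L\|\le C\rho^n$ with a new $\rho<1$.

The series $V=\sum_{n\ge0}(h_n-L)$ may therefore be differentiated term by term. The increment of its gradient between $\theta$ and $\theta'$ is at most
\[
C\sum_n\min(\|\theta-\theta'\|^\nu,\rho^n)\le C\|\theta-\theta'\|^{q-1},
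\]
because $q-1<\nu$. Equation \eqref{eq:poisson} follows from the Markov property.
\end{proof}

\begin{lemma}\label{lem:forget}
Let $0<q<\min(\alpha(\{\theta^*\}),2)$. The recursion \eqref{eq:sens} with frozen parameter $\theta^*$ has a stationary solution. For any $S_0,Z_0$ and $J_0=0$, the sensitivity $J_n$ can be coupled with a stationary sensitivity $J^*$ so that
\[
\PP(\|J_n-J^*\|>x)\le C\rho^n(1+x^{-q/2})\qquad(x>0).
\]
\end{lemma}

\begin{proof}
Consider two solutions driven by the same data. By \eqref{eq:decay}, $\E_z\|J'_j\|^q\le C(1+\|J_0'\|)^q$. By (A2),
\[
\|J_n-J_n'\|\le\|\Pi_{n,0}\|\|J_0-J_0'\|+C\sum_{j<n}\|\Pi_{n,j+1}\|\,\|S_j-S_j'\|(1+\|J_j'\|).
\]
Raise this to the power $q/2\le1$, condition on $\F_{j+1}$ in the $j$th term, and apply Cauchy--Schwarz to the remaining two factors. With \eqref{eq:decay}, this gives
\begin{equation}\label{eq:twocopy}
\E_z\|J_n-J_n'\|^{q/2}\le C\rho^n(1+\|J_0\|+\|J_0'\|)^{q/2}.
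\end{equation}
For stationary data, solutions started in the remote past are therefore Cauchy in probability. Their limit is stationary, and $\E\|J^*\|^q\le C$ by Fatou's lemma. By (A1), the data started from $Z_0$ can be coupled to agree with stationary data at time $\lfloor n/2\rfloor$, except with probability $C\rho^n$. When they agree, run them together from then on, and apply \eqref{eq:twocopy} and Markov's inequality.
\end{proof}

\end{document}
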